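# Complete Consistency in Fixed Design Regression: The Exact ρ-Mixing Rate

Claude

*Autonomous unpublished manuscript*

A regression function $g$ is observed with noise at nonrandom points and estimated by $g_n(x)=\sum_{i=1}^n w_{ni}(x)Y_i^{(n)}$. Suppose that the weights satisfy the usual Toeplitz and localization conditions and that $\max_i|w_{ni}(x)|=O(n^{-s})$. Georgiev proved complete consistency at continuity points of a bounded $g$ for independent centered errors dominated by a variable with a finite moment of order $1+1/s$. We show that this theorem holds for all such errors with maximal correlation coefficients bounded by a given nonincreasing sequence $r(k)$, in place of independence, if and only if $\sum_j r(2^j)<\infty$. When the series diverges and $r(k)\to0$, we find the additional integrability required, up to a constant in an exponent. When it converges, we replace the bound on the largest weight by a counting condition that is necessary and sufficient over the moment class. The proofs use a new Rosenthal inequality for ρ-mixing sequences and a stationary counterexample.

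*AMS subject classifications:* Primary 62G08; Secondary 60F15, 60E15.

*Key words and phrases:* linear smoother, fixed design, complete convergence, maximal correlation, Rosenthal inequality, Poisson cluster process.

## 1. INTRODUCTION

Let $g$ be a bounded real function on a compact set $A\subset R^d$. At known points $x_1^{(n)},\dots,x_n^{(n)}\in A$ one observes

$$Y_i^{(n)}=g(x_i^{(n)})+\varepsilon_i^{(n)},\qquad i=1,\dots,n, \tag{1.1}$$

where the errors have mean zero. We study the linear smoother with nonrandom weights

$$g_n(x)=\sum_{i=1}^n w_{ni}(x)Y_i^{(n)}. \tag{1.2}$$

It is *completely consistent* at $x$, in the sense of Hsu and Robbins [7], if $\sum_nP\{|g_n(x)-g(x)|>\delta\}<\infty$ for every $\delta>0$.

Georgiev [5, Theorem 5], building on Pruitt [14] and Rohatgi [15], proved this property for independent errors. Besides conditions (2.1)–(2.3) below, he assumed that $\max_i|w_{ni}(x)|=O(n^{-s})$ and that the errors are dominated by a variable $\varepsilon$ with $E|\varepsilon|^{1+1/s}<\infty$. The order of this moment cannot be lowered, even for equal weights (Baum and Katz [1]).

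Much of the later work concerns dependent errors. Early results are due to Roussas [16] and Fan [4]. Negatively associated errors were treated by Liang and Jing [11], interlaced ($\rho^*$-) mixing errors by Wang *et al.* [20], strongly mixing errors by Thành and Yin [18], and widely orthant dependent errors by Wang *et al.* [21] and Chen, Tao and Wang [3].

Here we consider ordinary ρ-mixing, which restricts only the correlation between past and future. The closest earlier work known to us is that of Shao [17]. His Rosenthal inequality of order $q$ contains the factor $\exp\{K\sum_{2^j\le n}\rho^{2/q}(2^j)\}$. For unweighted sums with a moment of order $p\ge2$, his complete convergence theorem accordingly assumes

$$\sum_j\rho^{2/q}(2^j)<\infty\qquad\text{for some } q>p. \tag{1.3}$$

In the regression problem $p=1+1/s$, so (1.3) becomes more restrictive as the smoothing window shrinks.

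We remove the power $2/q$ from the inequality. It follows that Georgiev's theorem holds, with his weight and moment conditions unchanged and for every $s$, when $\sum_j\rho(2^j)<\infty$. We also show that no nonincreasing bound on $\rho$ with a divergent series is sufficient. Both statements apply in particular to ordinary averages. The results quoted above for other kinds of dependence rest on different hypotheses, and we do not claim to contain them.

The series $\sum_j\rho(2^j)$ is familiar from the central limit theorem of Ibragimov [8]. For that theorem, Peligrad [13] and Bradley [2] found a balance between moments and the exponential of its partial sums. Theorems 2 and 3 below are a counterpart for complete convergence.

Section 2 states the results and illustrates them. Section 3 contains the proofs.

## 2. RESULTS

Fix a continuity point $x\in A$ of $g$, and write $w_{ni}$, $x_i$, $\varepsilon_i$ for $w_{ni}(x)$, $x_i^{(n)}$, $\varepsilon_i^{(n)}$. The weight conditions of [5] are

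$$\sum_{i=1}^n w_{ni}\to1, \tag{2.1}$$

$$\sum_{i=1}^n|w_{ni}|\le B\qquad\text{for all }n, \tag{2.2}$$

$$\sum_{i=1}^n|w_{ni}|\,I_{\{\|x_i-x\|>a\}}\to0\qquad\text{for all }a>0. \tag{2.3}$$

By [5, Theorem 1], they imply $Eg_n(x)\to g(x)$.

Throughout, $1\ge r(1)\ge r(2)\ge\dots\ge0$ is a given sequence. A finite or infinite sequence $(X_i)$ is called *$r$-mixing* if

$$|\operatorname{Cov}(\xi,\eta)|\le r(k)\,(\operatorname{Var}\xi\,\operatorname{Var}\eta)^{1/2} \tag{2.4}$$

for all $a$, all $k\ge1$, and all square integrable functions $\xi$ of $(X_i)_{i\le a}$ and $\eta$ of $(X_i)_{i\ge a+k}$. In the usual notation this says $\rho(k)\le r(k)$. Independence is the case $r=0$. Put

$$\Lambda(t)=\sum_{j\ge0:\ 2^j\le t}r(2^j),\qquad t\ge0.$$

We call the errors *admissible with envelope $\varepsilon$* if every row $\varepsilon_1^{(n)},\dots,\varepsilon_n^{(n)}$ is centered and $r$-mixing, and

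$$\sup_{n,i}P\{|\varepsilon_i^{(n)}|\ge t\}\le P\{|\varepsilon|\ge t\}\qquad\text{for all }t>0. \tag{2.5}$$

Stationarity is not required, and the joint law of different rows is arbitrary.

We begin with the moment inequality.

**THEOREM 1.** *For every $q\ge2$ there is a constant $K$, depending only on $q$, such that every centered $r$-mixing sequence $X_1,\dots,X_n$ with finite $q$th moments satisfies*

$$E\max_{k\le n}\Big|\sum_{i=1}^kX_i\Big|^q\le Ke^{K\Lambda(n)}\Big[\Big(\sum_{i=1}^nEX_i^2\Big)^{q/2}+\sum_{i=1}^nE|X_i|^q\Big]. \tag{2.6}$$

Compared with [17, Theorem 1.1], the coefficient $\rho^{2/q}$ is replaced by $\rho$. In addition, sums of moments replace $n$ times the largest moment, which matters for unequal weights.

The next theorem is the main result. It also gives a rate for the random part of the estimation error. Let

$$0<s\le1,\qquad 0\le\beta<s/2,\qquad p=\frac{1+s}{s-\beta}. \tag{2.7}$$

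Thus $p\ge2$, and $p=1+1/s$ when $\beta=0$. Values $s>1$ in (2.8) below are excluded by (2.1).

**THEOREM 2.** *Under (2.7) there is a constant $\kappa=\kappa(s,\beta)$ with the following property. Suppose that $r(k)\to0$, that (2.2) holds, and that*

$$\max_i|w_{ni}|=O(n^{-s}). \tag{2.8}$$

*If the errors are admissible with an envelope satisfying*

$$E\big[|\varepsilon|^pe^{\kappa\Lambda(|\varepsilon|)}\big]<\infty, \tag{2.9}$$

*then*

$$\sum_nP\{n^\beta|g_n(x)-Eg_n(x)|>\delta\}<\infty\qquad\text{for all }\delta>0. \tag{2.10}$$

*If (2.1) and (2.3) also hold, $g_n(x)$ is completely consistent. When*

$$\sum_{j\ge0}r(2^j)<\infty, \tag{2.11}$$

*condition (2.9) reduces to $E|\varepsilon|^p<\infty$.*

Taking $r=0$ and $\beta=0$ gives Theorem 5 of [5]. If (2.11) fails, an exponential factor as in (2.9) cannot be avoided.

**THEOREM 3.** *Assume (2.7) and $\sum_jr(2^j)=\infty$. There is a strictly stationary $r$-mixing sequence $(\varepsilon_i)$ of symmetric random variables with*

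$$E\big[|\varepsilon_1|^pe^{\Lambda(|\varepsilon_1|)/65}\big]<\infty$$

*and with the following property. If $\varepsilon_i^{(n)}=\varepsilon_i$, then (2.10) fails for every array of weights such that, for some $b>0$ and all large $n$,*

$$w_{ni}\ge bn^{-s}\quad\text{for at least }bn^s\text{ consecutive indices }i. \tag{2.12}$$

**COROLLARY.** *Fix $0<s\le1$. Condition (2.11) is necessary and sufficient for complete consistency to hold for all designs and weights satisfying (2.1)–(2.3) and (2.8), and all admissible errors with $E|\varepsilon|^{1+1/s}<\infty$. It remains necessary if the errors must come from one strictly stationary sequence.*

EXAMPLE 1. Let $A=[0,1]$, $x_i=i/n$ and $0<s<1$, and let $g_n(x)$ be the average of the $\lceil n^s\rceil$ observations nearest to $x$. Take $r(k)=(\log(k+2))^{-a}$. Condition (1.3) requires $a>(1+1/s)/2$. Theorems 2 and 3 give the following.

- If $a>1$, the moment $E|\varepsilon|^{1+1/s}$ is enough.
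- If $a=1$, the integrand needs an extra factor $(\log^+|\varepsilon|)^c$.
- If $0<a<1$, it needs an extra factor $\exp\{c(\log^+|\varepsilon|)^{1-a}\}$.

In the last two cases a large $c$ is sufficient and a small positive $c$ is not.

Under (2.11) the condition on the weights can also be made exact. Following Jamison, Orey and Pruitt [9], who used a counting function for weighted averages of independent variables, put

$$N(t)=\#\{(n,i):\ t|w_{ni}|>1\}.$$

**THEOREM 4.** *Assume (2.1)–(2.3) and (2.11), and let $p\ge2$ be arbitrary. Then $g_n(x)$ is completely consistent for all admissible errors with $E|\varepsilon|^p<\infty$ if and only if*

$$N(t)=O(t^p)\qquad\text{as }t\to\infty. \tag{2.13}$$

Conditions (2.2) and (2.8) imply (2.13) with $p=1+1/s$, because only $O(t^{1/s})$ rows contribute to $N(t)$ and each contributes at most $Bt$. The next example shows that (2.13) is strictly weaker.

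EXAMPLE 2. Take the design of Example 1, $x=0$ and $m=\lceil n^s\rceil$. Let $w_{ni}$ be proportional to $i^{-a}$ for $i\le m$ and zero otherwise, with sum one, where $0<a<s/(1+s)$. These weights come from a singular kernel. The largest has order $n^{-s(1-a)}$, so [5] requires a moment of order $1+1/(s(1-a))$. However, row $n$ contributes at most $m\min\{1,(Ct/m)^{1/a}\}$ to $N(t)$. Hence $N(t)=O(t^{1+1/s})$, and under (2.11) the order $1+1/s$ suffices.

*Remark.* In multiple regression the errors may have a spatial structure. Suppose that the errors of row $n$ are indexed by distinct points $z\in\{1,\dots,n\}^d$. Suppose also that (2.4) holds between the errors in the half-spaces $\{z_l\le a\}$ and $\{z_l\ge a+k\}$, for all $l,a,k$.

Then Theorem 2, with $\kappa$ depending also on $d$, and Theorem 4 remain true. Indeed, apply Theorem 1 to the sums over the slices $\{z_1=a\}$, and bound the second and $q$th moments of these sums by induction on $d$. This gives (2.6) for the full sum, without the maximum and with $K=K(q,d)$. The proofs of Theorems 2 and 4 use nothing more.

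## 3. PROOFS

The dyadic variance estimate in Step 1 below is of a known kind; see [8, 13] and, for nonstationary sequences, Utev [19]. Step 2 is an inequality of the type introduced by Hoffmann-Jørgensen [6] and extended to φ-mixing sequences by Peligrad [12]. The new device is to pair the increments of a forward maximum with those of a backward maximum. Then (2.4) is used only in $L^2$, and the interpolation that produces $\rho^{2/q}$ is avoided.

The letter $C$ denotes constants that may change from line to line.

*Proof of Theorem 1.* In this proof $C$ depends only on $q$. Write $\Lambda=\Lambda(n)$. Append zeros to make the length $2^J$, with $J$ minimal, so that $\sum_{j<J}r(2^j)\le\Lambda$.

Let $\mathcal X$ be the class of centered, square integrable, $r$-mixing sequences of length $2^J$. It is closed under replacing each $X_i$ by a centered square integrable function of $X_i$, in particular by zero. For an interval $I$ of indices put

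$$S(I)=\sum_{i\in I}X_i,\qquad \sigma^2(I)=\sum_{i\in I}EX_i^2,\qquad M(I)=\max_{I'\subset I}|S(I')|,$$

where $I'$ runs over intervals. We omit $I$ when it is the whole index set. The function $M$ is monotone, and it is subadditive over adjacent intervals. Let $D$ be the least constant such that $\|M\|_2\le D\sigma$ throughout $\mathcal X$. Clearly $D\le2^{J/2}$.

Let $\mathcal D_j$ be the partition into dyadic blocks of length $2^j$. Call $(I',I'')$ a *pair of level $j$* if $I',I''\in\mathcal D_j$, $I'$ precedes $I''$, the two blocks are not adjacent, and their parents in $\mathcal D_{j+1}$ are adjacent. Pairs have three properties.

(a) The members of a pair of level $j$ are at distance greater than $2^j$.

(b) A block is the first member of at most two pairs, and the second member of at most two.

(c) Two distinct nonadjacent blocks of $\mathcal D_a$ inside a block $I\in\mathcal D_b$ lie in the two members of exactly one pair. This pair lies in $I$ and has level $j\in[a,b)$.

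For (c), take the last level at which the ancestors of the two blocks are neither equal nor adjacent.

*Step 1: the variance.* Let $v_j$ be the least constant such that $ES(I)^2\le v_j\sigma^2(I)$ for all $I\in\mathcal D_j$ and all sequences in $\mathcal X$. Expand $ES(I)^2$ for $I\in\mathcal D_b$. Equal and adjacent indices contribute at most $3\sigma^2(I)$. Grouping the other terms by (c), and using (a), (b) and (2.4), we get

$$v_b\le3+4\sum_{j<b}r(2^j)v_j .$$

By induction $v_b\le3\prod_{j<b}(1+4r(2^j))$. Setting the variables outside $I$ equal to zero, we obtain for every interval $I$

$$ES(I)^2\le v\,\sigma^2(I),\qquad v=3e^{4\Lambda}. \tag{3.1}$$

*Step 2: a range of levels with small total correlation.* Put $\tau=2^{-q-2}$. Let $a<b$, and suppose that $b=a+1$ or $\sum_{a\le j<b}r(2^j)\le\tau$. Let $I\in\mathcal D_b$ consist of the consecutive blocks $I_1,\dots,I_m\in\mathcal D_a$. We claim that

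$$EM(I)^q\le C\Big[\|M(I)\|_2^q+\sum_{c=1}^mEM(I_c)^q\Big]. \tag{3.2}$$

For $b=a+1$ this follows from subadditivity. In the other case write $Z=M(I)$ and $Z_*=\max_cM(I_c)$, and define

$$F_c=M(I_1\cup\dots\cup I_c)^{q/2},\qquad G_c=M(I_c\cup\dots\cup I_m)^{q/2},\qquad F_0=G_{m+1}=0,$$

$$U_c=F_c-F_{c-1},\qquad V_c=G_c-G_{c+1}.$$

The $U_c$ and $V_c$ are nonnegative, and $\sum_cU_c=\sum_cV_c=Z^{q/2}$.

Let $c_0\ge1$ be the first index with $F_{c_0}\ge(Z/2)^{q/2}$. Subadditivity gives $G_{c_0}\ge(Z/2)^{q/2}$. Therefore

$$2^{-q}Z^q\le F_{c_0}G_{c_0}\le\sum_{c\le c'}U_cV_{c'}. \tag{3.3}$$

Subadditivity and the mean value theorem give $V_c\le(q/2)Z^{q/2-1}Z_*$. So the terms of (3.3) with $c'\le c+1$ sum to at most $qZ^{q-1}Z_*$.

By (c), the other terms sum to $\sum U(I')V(I'')$, taken over the pairs in $I$ of levels $j\in[a,b)$. Here $U(I')=\sum_{I_c\subset I'}U_c$, and $V(I'')$ is defined in the same way. The variable $U(I')$ depends only on the $X_i$ with $i\le\max I'$, and $V(I'')$ only on those with $i\ge\min I''$. For a pair of level $j$, (2.4) thus gives

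$$EU(I')V(I'')\le EU(I')\,EV(I'')+\tfrac12r(2^j)\big[EU(I')^2+EV(I'')^2\big].$$

Over all pairs, the products of means sum to at most $(EZ^{q/2})^2$. By nonnegativity, each of $\sum U(I')^2$ and $\sum V(I')^2$, taken over the blocks of one level in $I$, is at most $Z^q$. Using (b), we arrive at

$$2^{-q}EZ^q\le qE[Z^{q-1}Z_*]+\|Z\|_{q/2}^q+2\tau EZ^q. \tag{3.4}$$

Put $\eta=2^{-q-3}$. Young's inequality gives $qZ^{q-1}Z_*\le\eta Z^q+CZ_*^q$. Also

$$\|Z\|_{q/2}^q\le\eta\|Z\|_q^q+C\|Z\|_2^q.$$

This is immediate for $q\le4$, and follows from Hölder's and Young's inequalities for $q>4$. Since $2\tau+2\eta<2^{-q}$ and $EZ^q<\infty$, inequality (3.4) yields (3.2).

*Step 3: all levels.* Put $T_a=\sum_{I\in\mathcal D_a}EM(I)^q$. Since $\sum_{I\in\mathcal D_b}\sigma(I)^q\le\sigma^q$, inequality (3.2) gives $T_b\le C(D^q\sigma^q+T_a)$ whenever Step 2 applies.

Start from $a_0=0$, and let $a_{l+1}$ be the largest $b\le J$ allowed in Step 2 with $a=a_l$. By maximality, the sum of $r(2^j)$ over any two consecutive ranges exceeds $\tau$. Thus $J$ is reached in at most $1+2\Lambda/\tau$ steps, and

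$$EM^q\le H_q\Big[D^q\sigma^q+\sum_iE|X_i|^q\Big],\qquad H_q=Ce^{C\Lambda}. \tag{3.5}$$

*Step 4: the constant $D$.* Take any sequence in $\mathcal X$ with $\sigma=1$. Write $X_i=X_i'+X_i''$, where $X_i'$ is $X_iI_{\{|X_i|\le1\}}$ minus its mean. We use primes for the quantities attached to these two sequences.

With $\xi_i=|X_i|I_{\{|X_i|>1\}}$ we have $M''\le\sum_i(\xi_i+E\xi_i)$ and $\sum_iE\xi_i\le1$. Applying (3.1) to $\xi_i-E\xi_i$ gives $\|M''\|_2\le\sqrt v+2$.

Next, $\sum_iE(X_i')^2\le1$ and $\sum_iE(X_i')^4\le4$. Let $k=\lceil256H_4\rceil$, and call an interval *light* if $\sigma'(I)^2\le1/k$. Partition the indices by taking alternately a longest light interval, possibly empty, and a single index. Each full round uses variance greater than $1/k$, so there are at most $2k$ parts.

Every interval is a union of whole parts and of pieces of at most two light parts. Hence

$$M'\le\sum_{\text{parts }I}|S'(I)|+2\max_{\text{light parts }I}M'(I).$$

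By (3.1) and the Cauchy–Schwarz inequality, the sum has $L^2$ norm at most $\sqrt{2kv}$. By (3.5) with exponent 4, applied to each light part, the fourth moment of the maximum is at most $H_4(D^4/k+4)$. Taking the supremum over the sequences considered, we get

$$D\le\sqrt v+2+\sqrt{2kv}+D/2+2(4H_4)^{1/4}.$$

As $D$ is finite, $D\le Ce^{C\Lambda}$. Substituting this in (3.5) proves (2.6). ∎

*Proof of Theorem 2.* We first record a bound for arbitrary real coefficients $a_{ni}$. Let $q\ge2$ and $\psi(z)=\min(z,z^q)$. Put

$$Z_i=a_{ni}\varepsilon_i,\qquad Z_i'=\max\{-1,\min(Z_i,1)\},\qquad Z_i''=Z_i-Z_i'.$$

Both $|Z_i'|^q$ and $|Z_i''|$ are at most $\psi(|Z_i|)$, and

$$\sum_iZ_i=\sum_i(Z_i'-EZ_i')+\sum_i(Z_i''-EZ_i'').$$

Apply Markov's inequality of order $q$ and Theorem 1 to the first sum, and Markov's inequality of order one to the second. Since $\psi$ is increasing and $E\varepsilon^2<\infty$, condition (2.5) gives

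$$P\Big\{\Big|\sum_ia_{ni}\varepsilon_i\Big|>\delta\Big\}\le Ce^{K\Lambda(n)}\Big[\Big(\sum_ia_{ni}^2\Big)^{q/2}+\sum_iE\psi(|a_{ni}\varepsilon|)\Big], \tag{3.6}$$

where $K=K(q)$ and $C$ does not depend on $n$.

Now let $a_{ni}=n^\beta w_{ni}$ and $\gamma=s-\beta$. Choose $q$ so that $q(s/2-\beta)>1$ and $\gamma(q-1)>\beta+2$. We have $\sum_ia_{ni}^2\le Cn^{2\beta-s}$, and $\Lambda(n)=o(\log n)$ because $r(k)\to0$. So the first term on the right of (3.6) is summable in $n$.

For the second term, let $t\ge1$ and $n_0=t^{1/\gamma}$. By (2.2) and (2.8),

$$\sum_i\psi(|a_{ni}|t)\le Cn^\beta t\,\min\{1,(n_0/n)^{\gamma(q-1)}\}.$$

Only finitely many $r(2^j)$ exceed $(\log2)/K$. Hence $e^{K\Lambda(n)}\le Ce^{K\Lambda(n_0)}\,n/n_0$ for $n\ge n_0$, with $C$ independent of $t$. Summing separately over $n\le n_0$ and $n>n_0$, we get

$$\sum_ne^{K\Lambda(n)}\sum_i\psi(|a_{ni}|t)\le Ct\,n_0^{1+\beta}e^{K\Lambda(n_0)}=Ct^pe^{K\Lambda(t^{1/\gamma})}. \tag{3.7}$$

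For $t<1$ the left side is at most its value at $t=1$.

Since $r$ is nonincreasing, $\Lambda(t^{1/\gamma})\le\lceil1/\gamma\rceil\Lambda(t)$. Set $\kappa=K\lceil1/\gamma\rceil$. Putting $t=|\varepsilon|$ in (3.7) and taking expectations shows that the second term of (3.6) is summable under (2.9). This proves (2.10). Under (2.1)–(2.3) the bias tends to zero, and complete consistency follows. ∎

*Proof of Theorem 3.* The errors will be a Poisson superposition of finite clusters. The clusters have many points, but their gaps are spread over many scales, which keeps the correlations small.

*Step 1: the clusters.* Put $\theta_j=r(4^{j+1})/16$. We define random words $W_j$ whose letters are positive integers. The word $W_0$ is empty, and $W_{j+1}$ is the concatenation $W_jQ_j$, with $Q_j$ independent of $W_j$. The piece $Q_j$ is empty with probability $1-\theta_j$. Otherwise it consists of a letter uniform on the integers of $[4^j,2\cdot4^j)$, followed by an independent copy of $W_j$.

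By induction, the letters of $W_j$ sum to less than $4^j$, and the law of $W_j$ is invariant under reversal.

Let $\Gamma_j\subset[0,4^j)$ be the set of integers that starts at $0$ and has the letters of $W_j$ as its successive gaps. Then

$$\mu_j:=E|\Gamma_j|=\prod_{i<j}(1+\theta_i),\qquad E|\Gamma_{j+1}|^2=(1+\theta_j)E|\Gamma_j|^2+2\theta_j\mu_j^2 .$$

Induction gives $E|\Gamma_j|^2\le2\mu_j^2$. By the Paley–Zygmund inequality,

$$P\{|\Gamma_j|\ge\mu_j/2\}\ge1/8. \tag{3.8}$$

Also $\log(1+\theta_i)\ge\theta_i/2$ and $\Lambda(4^j)\le2+2\sum_{i=1}^jr(4^i)$. Therefore

$$\exp\{(\Lambda(4^j)-2)/64\}\le\mu_j\le2^j. \tag{3.9}$$

Let $\nu_J$ be the sum, over all integers $a$, of the laws of $a+\Gamma_J$. This is a σ-finite measure on the finite sets of integers, invariant under translations and reflections.

*Step 2: correlation within one cluster.* Fix $k\ge1$, and write $\Gamma^-=\Gamma\cap(-\infty,0]$ and $\Gamma^+=\Gamma\cap[k,\infty)$. We claim that if $f_1(\emptyset)=f_2(\emptyset)=0$, then

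$$\int|f_1(\Gamma^-)f_2(\Gamma^+)|\,d\nu_J\le r(k)\Big(\int f_1(\Gamma^-)^2d\nu_J\int f_2(\Gamma^+)^2d\nu_J\Big)^{1/2}. \tag{3.10}$$

We need the following fact. Given that $W_J$ begins with a specified word, the rest of $W_J$ is distributed as the concatenation, in increasing order of $j$, of independent pieces $Q_j$, $j\in O$. Here $O\subset\{0,\dots,J-1\}$ is determined by the specified word.

The fact follows by induction on $J$. If the specified word has no letter of size at least $4^{J-1}$, the condition concerns only $W_{J-1}$, and $Q_{J-1}$ is appended to the rest of $W_{J-1}$. If it has such a letter, the rest of $W_J$ is the rest of the copy of $W_{J-1}$ inside $Q_{J-1}$.

For nonempty $\Gamma^-$ and $\Gamma^+$ put $R_-=k-\max\Gamma^-$ and $R_+=\min\Gamma^+$. Condition $\nu_J$ on a nonempty value of $\Gamma^-$ of positive measure. This measure is finite, since the value determines the starting point $a$. Let $u=-\max\Gamma^-$, so that $R_-=k+u$.

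The conditioning specifies an initial word and requires the rest to be empty or to begin with a letter greater than $u$. The first letters of nonempty pieces increase with $j$. So the requirement says exactly that each $Q_j$, $j\in O$, is empty or has first letter $\ell_j>u$. These events are independent and have probabilities at least $1-\theta_j\ge1/2$. Conditionally, therefore, each value of $\ell_j$ has probability at most $2\theta_j4^{-j}$.

If $\Gamma^+\ne\emptyset$, its first point is produced by a letter of some piece $Q_j$. For that $j$,

$$1\le\ell_j-u\le R_+,\qquad k\le R_-\le R_++u<4^{j+1},$$

and in particular $\theta_j\le r(k)/16$. Hence

$$E\big[R_+^{-1/2}I_{\{\Gamma^+\ne\emptyset\}}\mid\Gamma^-\big]\le\sum_{j:\,4^{j+1}>R_-}2\theta_j4^{-j}\sum_{l=1}^{4^j}l^{-1/2}\le\frac{r(k)}4\sum_{j:\,4^{j+1}>R_-}2^{-j}\le r(k)R_-^{-1/2}.$$

The reflection $z\mapsto k-z$ gives the same bound with $+$ and $-$ exchanged. By the Cauchy–Schwarz inequality, the square of the left side of (3.10) is at most

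$$\int f_1(\Gamma^-)^2\,(R_-/R_+)^{1/2}d\nu_J\ \int f_2(\Gamma^+)^2\,(R_+/R_-)^{1/2}d\nu_J,$$

where both integrals are over $\{\Gamma^-\neq\emptyset,\ \Gamma^+\ne\emptyset\}$. The two conditional bounds now give (3.10).

*Step 3: the errors and their moments.* Put

$$\lambda_J=4^{-J(1+1/s)},\qquad h_J=4^{J(s-\beta)/s}/\mu_J,\qquad \phi(t)=t^pe^{\Lambda(t)/65}.$$

Since $h_J\le4^J$, $p\ge2$ and $\Lambda(t)\to\infty$, it follows from (3.9) that

$$\lambda_J\mu_J\phi(h_J)\le\mu_J^{1-p}e^{\Lambda(4^J)/65}\to0.$$

Choose an infinite set $\mathcal J$ of positive integers with $\sum_{J\in\mathcal J}\lambda_J\mu_J\phi(h_J)<\infty$.

Let $\Pi$ be a Poisson process of triples $(J,\zeta,\Gamma)$, with $J\in\mathcal J$ and $\zeta=\pm1$. Its intensity $\nu$ equals $\frac12\lambda_J\nu_J$ for each value of $(J,\zeta)$. Define

$$\varepsilon_i=\sum_{(J,\zeta,\Gamma)\in\Pi}\zeta h_JI_{\{i\in\Gamma\}}.$$

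The number $m$ of triples with $i\in\Gamma$ is Poisson with mean $\sum_{J\in\mathcal J}\lambda_J\mu_J<\infty$. So the sequence is well defined, strictly stationary and symmetric.

Each $\varepsilon_i$ is a sum of $m$ independent copies of a jump $\xi$, independent of $m$. By the choice of $\mathcal J$, $E\phi(|\xi|)<\infty$. The function $\phi$ is nondecreasing and $\phi(2t)\le2^{p+1}\phi(t)$. Bounding the sum by $m$ times its largest term in modulus, we obtain

$$E\phi(|\varepsilon_i|)\le E[m(2m)^{p+1}]\,E\phi(|\xi|)<\infty.$$

*Step 4: the mixing rate.* We use the Fock space identity of Last and Penrose [10, Theorem 1.1]. For square integrable functionals $F,G$ of a Poisson process $\Pi$ with σ-finite intensity $\nu$,

$$\operatorname{Cov}(F,G)=\sum_{l\ge1}\frac1{l!}\langle T_lF,T_lG\rangle_{L^2(\nu^l)}. \tag{3.11}$$

Here $T_lF(y_1,\dots,y_l)=E\,\Delta_{y_1}\cdots\Delta_{y_l}F(\Pi)$ and $\Delta_yF(\Pi)=F(\Pi+\delta_y)-F(\Pi)$.

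Let $P_\pm$ be the orthogonal projection of $L^2(\nu)$ onto the functions of $(J,\zeta,\Gamma^\pm)$ that vanish when $\Gamma^\pm=\emptyset$. Summing (3.10) over $(J,\zeta)$ with weights $\lambda_J/2$, and using the Cauchy–Schwarz inequality, gives $\|P_-P_+\|\le r(k)$.

Let $F$ be a function of $(\varepsilon_i)_{i\le0}$ and $G$ a function of $(\varepsilon_i)_{i\ge k}$. Adding a triple to $\Pi$ affects $F$ only through $(J,\zeta,\Gamma^-)$, and has no effect if $\Gamma^-=\emptyset$. So $T_lF$ is fixed by $P_-^{\otimes l}$. Likewise $T_lG$ is fixed by $P_+^{\otimes l}$. Hence

$$|\langle T_lF,T_lG\rangle|\le r(k)^l\,\|T_lF\|\,\|T_lG\|.$$

Since $r(k)^l\le r(k)$, the Cauchy–Schwarz inequality and (3.11), applied also to the two variances, give (2.4) with $a=0$. By stationarity the sequence is $r$-mixing.

*Step 5: divergence.* Let $J\in\mathcal J$ be large, and consider the integers $n$ with

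$$2\cdot4^J\le bn^s\le4\cdot4^J. \tag{3.12}$$

There are at least $c\,4^{J/s}$ of them, with $c>0$ independent of $J$. The ranges for different $J$ are disjoint.

For such an $n$, call a triple $(J,\zeta,\Gamma)$ *large* if $|\Gamma|\ge\mu_J/2$ and $\min\Gamma$ is among the first $4^J$ indices of the block in (2.12). Then $\Gamma$ lies inside that block. Its contribution to $n^\beta\sum_iw_{ni}\varepsilon_i$ has modulus at least

$$\tfrac b2\,n^{\beta-s}h_J\mu_J\ge\tfrac b2\,(b/4)^{(s-\beta)/s}=:2\delta.$$

By (3.8), the number of large triples is Poisson with mean at least $4^J\lambda_J/8=4^{-J/s}/8$. So one exists with probability at least $4^{-J/s}/16$.

Given the process without its signs, the signs are independent and symmetric. For at least one of the two signs of a chosen large triple, the whole sum has modulus at least $2\delta$. Therefore

$$P\{n^\beta|g_n(x)-Eg_n(x)|>\delta\}\ge4^{-J/s}/32$$

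for every $n$ in (3.12). Each large $J\in\mathcal J$ thus contributes at least $c/32$ to the series (2.10), which diverges. ∎

*Proof of the Corollary.* Sufficiency is Theorem 2 with $\beta=0$. For necessity take $A=[0,1]$, $x=0$ and $x_i=1/i$, with equal weights of sum one on the first $\lceil n^s\rceil$ observations. These weights satisfy (2.1)–(2.3), (2.8) and (2.12). The bias tends to zero, so Theorem 3 with $\beta=0$ shows that complete consistency fails. ∎

*Proof of Theorem 4.* Assume (2.13). Since $N$ is nondecreasing and vanishes on $[0,1/B]$, we have $N(t)\le Ct^p$ for all $t\ge0$. Apply (3.6) with $a_{ni}=w_{ni}$ and $q>2p$. The factor $e^{K\Lambda(n)}$ is bounded by (2.11). By (2.2) and (2.13),

$$\sum_n\Big(\sum_iw_{ni}^2\Big)^{q/2}\le B^{q/2}\sum_{n,i}|w_{ni}|^{q/2}=B^{q/2}\int_0^B\tfrac q2z^{q/2-1}N(1/z)\,dz<\infty.$$

Since $1<p<q$, we also have

$$\sum_{n,i}\psi(|w_{ni}|t)=\int_0^\infty\psi'(z)N(t/z)\,dz\le Ct^p\int_0^\infty\psi'(z)z^{-p}\,dz\le Ct^p.$$

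Thus the right side of (3.6) is summable when $E|\varepsilon|^p<\infty$. Together with $Eg_n(x)\to g(x)$, this gives complete consistency.

Conversely, suppose that (2.13) fails. Choose $1\le t_1<t_2<\cdots$ with $N(t_k)\ge2^kt_k^p$. Let $\varepsilon$ be symmetric, with $P\{|\varepsilon|=t_k\}=2^{-k}t_k^{-p}$ and the remaining mass at zero. Independent copies of $\varepsilon$ are admissible, and $E|\varepsilon|^p=1$.

Put $\pi_n=\sum_iP\{|w_{ni}\varepsilon|>1\}$. Then $\sum_n\pi_n=EN(|\varepsilon|)=\infty$. By symmetry and independence,

$$P\{|g_n(x)-Eg_n(x)|>1\}\ge\tfrac12P\{\max_i|w_{ni}\varepsilon_i|>1\}\ge\tfrac12(1-e^{-\pi_n})\ge\tfrac14\min(1,\pi_n).$$

These probabilities are not summable. As the bias tends to zero, $g_n(x)$ is not completely consistent. ∎
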